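# Inertial Popov-type methods for a class of nonconvex pseudomonotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehman et al. proved weak convergence of an inertial Popov method for solvable equilibrium problems whose bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first argument and convex in the second. We replace the last two hypotheses by a weaker pair: each function $F(x,\cdot)$ is weakly lower semicontinuous with a convex zero sublevel set, and $F$ satisfies a descent condition on the diagonal. The original iteration can cycle on this class. After replacing its correction step by a projection, we obtain two weakly convergent methods that use neither a line search nor the Lipschitz-type constants. Both allow arbitrary inertial parameters in $[0,\alpha]$ with $\alpha<1/3$. The first keeps the original proximal step, assumed solvable, and the original stepsize rule. Its parameter bounds cannot be increased on this class. The second uses a subproblem on a ball and has an explicit $O(N^{-1/2})$ stationarity bound. If the functions $F(x,\cdot)$ are lower semicontinuous and strongly quasiconvex with any common modulus, both methods converge linearly.

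**MSC:** 47J25; 65K15; 90C26; 90C33

**Keywords:** Equilibrium problem; Inertial method; Quasiconvex bifunction; Weak convergence; Linear convergence

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:K\times K\to\mathbb R$ satisfy $F(x,x)=0$. The *equilibrium problem* asks for $p\in K$ such that

$$F(p,y)\ge0\quad\text{for all }y\in K.\tag{EP}$$

It includes minimization, fixed point problems and variational inequalities. We write $\mathrm{Sol}$ for its solution set and call the functions $F(x,\cdot)$ *slices*. Extragradient methods are usually studied under the following conditions.

- **(F1)** $\mathrm{Sol}\neq\emptyset$.
- **(F2)** $F(x,y)\ge0$ implies $F(y,x)\le0$.
- **(F3)** There are $c_1,c_2>0$ such that, for all $x,y,z\in K$,
$$F(x,z)\le F(x,y)+F(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **(F4)** If $x_j\rightharpoonup x$ in $K$, then $\limsup_jF(x_j,y)\le F(x,y)$ for all $y\in K$.
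- **(F5)** Every slice is convex and lower semicontinuous.

Building on Popov [18], Lyashko and Semenov [16] and Yang [21], Rehman et al. [19] studied the iteration

$$\begin{cases}w_k=u_k+\alpha_k(u_k-u_{k-1}),\\ v_k=\arg\min_{y\in K}\{\varkappa_kF(v_{k-1},y)+\frac12\|y-w_k\|^2\},\\ u_{k+1}=\arg\min_{y\in H_k}\{\varkappa_kF(v_k,y)+\frac12\|y-w_k\|^2\}.\end{cases}\tag{1.1}$$

In their setting the slices are convex and subdifferentiable on $H$, and $H_k$ is a half-space containing $K$. With $\Delta_k=F(v_{k-1},u_{k+1})-F(v_{k-1},v_k)-F(v_k,u_{k+1})$, their stepsize rule is

$$\varkappa_{k+1}=\min\Big\{\varkappa_k+\xi_k,\ \frac{\mu\,(\|v_k-v_{k-1}\|^2+2\|u_{k+1}-v_k\|^2)}{4\Delta_k}\Big\}.\tag{1.2}$$

The quotient is omitted if $\Delta_k\le0$, and the numbers $\xi_k\ge0$ are summable. In their notation, $\mu=(2-\sqrt2-\theta)\varrho$. Theorem 3.4 of [19] gives weak convergence when $\xi_k=0$, the sequence $\{\alpha_k\}$ is monotone, and

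$$0\le\alpha_k\le\alpha<\sqrt5-2,\qquad 0<\mu<\frac{1-4\alpha-\alpha^2}{2-\alpha+2\alpha^2+\alpha^3}.\tag{1.3}$$

Other work on Popov-type methods relaxes monotonicity [5] or Lipschitz continuity [10, 17] for variational inequalities, where the slices remain convex. Existence theory for (EP) does not require convex slices [4], but much less is known about algorithms in that case.

Proximal methods for strongly quasiconvex slices were given by Iusem and Lara [12], with inertia by Grad et al. [8], and in a linearly convergent two-step form by Iusem et al. [13]. Such analyses customarily require the modulus to be large relative to the constants in (F3). Lara et al. [15] avoid that relation by a line search, and Yen and Muu [22] use a line search for quasiconvex problems in $\mathbb R^n$. These two methods have different hypotheses from ours, and our results do not contain theirs.

This leads to the following question:

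> *Can an inertial Popov method without line search converge when the slices are neither convex nor strongly quasiconvex?*

We answer it affirmatively, with (F4) and (F5) replaced by two weaker conditions.

- **(Q1)** Every slice is weakly sequentially lower semicontinuous, and $C(x):=\{y\in K:F(x,y)\le0\}$ is convex for every $x\in K$.
- **(Q2)** If $F(x,z)<0$, $x_j\rightharpoonup x$ in $K$, and $t_j\to0$ in $(0,1]$, then
$$\limsup_{j\to\infty}\ t_j^{-1}F\big(x_j,\,x_j+t_j(z-x_j)\big)<0.$$

Lemma 2.3 verifies them for classes of fractional, pseudoconvex and strongly quasiconvex bifunctions. Under (F1)–(F3), (Q1) and (Q2), and for arbitrary $\alpha_k\in[0,\alpha]$ with $\alpha<1/3$, we prove the following.

(i) If the last line of (1.1) is replaced by the projection onto $C(v_k)$, and the proximal step is solvable, the iterates converge weakly to a solution for $\mu<1/3$. Neither bound $1/3$ can be increased. Without this replacement, iteration (1.1) with $H_k=K$ can cycle for every $\mu>0$.

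(ii) For convex slices, $\mu<2/3$ suffices. For comparison, at $\alpha=0.2$ condition (1.3) requires $\mu<0.085$.

(iii) A second weakly convergent method replaces the proximal step by approximate minimization of a slice on a ball. It has an explicit dimension-free stationarity bound.

(iv) For strongly quasiconvex slices with a common modulus, both methods converge linearly, with no relation between the modulus and $c_1,c_2$.

To our knowledge, these are the first convergence results for Popov-type methods on this class. Several ingredients are known. Iusem and Sosa [14] project onto the sets $C(x)$, as do Solodov and Svaiter [20] for variational inequalities. The inertial estimate leading to $1/3$ is due to Alvarez and Attouch [1], and the weights used for varying inertia come from Attouch and Cabot [2]. Ball subproblems are used for minimization in [11], and our radius rule and its summation argument follow direct search methods [9]. The main new step is Lemma 3.2, in which the projection supplies the quadratic term normally obtained from convexity of the slice.

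Section 2 collects auxiliary results. Section 3 presents the methods and their convergence theorems, and Section 4 gives examples.

## 2 Preliminaries

The projection onto a nonempty closed convex set $C$ satisfies [3]

$$\|P_Cw-w\|^2+\|P_Cw-y\|^2\le\|w-y\|^2\quad(y\in C).\tag{2.1}$$

We use Opial's lemma [3]: if $S\ne\emptyset$, $\lim\|u_k-p\|$ exists for every $p\in S$, and every weak sequential cluster point of $\{u_k\}$ lies in $S$, then $\{u_k\}$ converges weakly to a point of $S$.

A function $f$ is *strongly quasiconvex with modulus* $\gamma>0$ if

$$f(x+t(y-x))\le\max\{f(x),f(y)\}-\tfrac\gamma2t(1-t)\|y-x\|^2\quad(x,y\in K,\ 0\le t\le1).$$

Under (Q1), the set $C(x)$ is closed and convex and contains $x$. By (F2) it also contains $\mathrm{Sol}$. We measure stationarity by

$$\Gamma(x,r)=-\min\{F(x,y):y\in K,\ \|y-x\|\le r\}\ge0.$$

The minimum exists by (Q1) and weak compactness. The quotient $\Gamma(x,r)/r$ is the descent slope of the slice at scale $r$.

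Throughout, we write

$$\delta_k=\|u_k-u_{k-1}\|,\qquad c=\frac{1-3\alpha}{1-\alpha}.$$

**Lemma 2.1.** *Let $0\le\tau<1$, and let nonnegative numbers satisfy $x_{j+1}\le\tau x_j+y_j$ for $j\ge k$. Then*

$$\Big(\sum_{j\ge k}x_j^2\Big)^{1/2}\le\frac1{1-\tau}\Big[x_k+\Big(\sum_{j\ge k}y_j^2\Big)^{1/2}\Big].$$

*Proof.* By Minkowski's inequality, $X_n=(\sum_{j=k}^nx_j^2)^{1/2}$ satisfies $X_n\le x_k+\tau X_n+(\sum_{j\ge k}y_j^2)^{1/2}$. Rearrange and let $n\to\infty$. □

**Lemma 2.2.** *Let $C_k$ be closed convex sets containing a point $p$. Let $0\le\alpha_k\le\alpha<1/3$, $w_k=u_k+\alpha_k(u_k-u_{k-1})$ and $u_{k+1}=P_{C_k}w_k$. Then $\lim\|u_k-p\|$ exists, and*

$$\sum_{j>k}\delta_j^2\le c^{-1}\big(\|u_k-p\|+\delta_k\big)^2\quad(k\ge0).\tag{2.2}$$

*Proof.* Put $h_k=\|u_k-p\|^2$ and $g_k=h_k-h_{k-1}+2\delta_k^2$. We have

$$\begin{aligned}h_{k+1}&\le\|w_k-p\|^2-\|u_{k+1}-w_k\|^2,\\ \|w_k-p\|^2&=h_k+\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)\delta_k^2,\\ \|u_{k+1}-w_k\|^2&\ge(1-\alpha_k)\delta_{k+1}^2-\alpha_k(1-\alpha_k)\delta_k^2.\end{aligned}$$

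Together these give $g_{k+1}\le\alpha_kg_k+(1+\alpha_k)\delta_{k+1}^2$.

Define $t_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$. Then $t_k=\alpha_k(1+t_{k+1})$ and $0\le t_k\le\alpha/(1-\alpha)<1$. For $E_k=h_k+t_kg_k$ we obtain

$$\begin{aligned}E_{k+1}&=h_k+(1+t_{k+1})g_{k+1}-2\delta_{k+1}^2\\&\le E_k-\Big(2-\frac{1+\alpha}{1-\alpha}\Big)\delta_{k+1}^2=E_k-c\,\delta_{k+1}^2.\end{aligned}$$

Since $g_k=2\langle u_k-p,u_k-u_{k-1}\rangle+\delta_k^2$, we also have $E_k\le(\|u_k-p\|+\delta_k)^2$ and

$$E_k=\|u_k-p+t_k(u_k-u_{k-1})\|^2+t_k(1-t_k)\delta_k^2\ge0.$$

Summation proves (2.2). Finally, $E_k$ converges and $\delta_k\to0$, so the last identity shows that $\|u_k-p\|$ converges. □

**Lemma 2.3.** *Conditions (Q1) and (Q2) hold in each of the following cases.*

*(a) $F=G/D$, where $G$ satisfies (F4) and (F5), and $D:K\times K\to(0,\infty)$ is bounded on bounded sets and weakly sequentially continuous in its second argument. Taking $D=1$ shows that (F4) and (F5) imply (Q1) and (Q2).*

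*(b) (F4) holds, and the slices are lower semicontinuous and strongly quasiconvex with a common modulus $\gamma$.*

*(c) $\dim H<\infty$, the slices are differentiable and pseudoconvex, and $\nabla_2F$ is jointly continuous.*

*Proof.* In (a), the slices of $G$ are weakly lower semicontinuous, division by $D$ preserves this along sequences, and $C(x)=\{y\in K:G(x,y)\le0\}$. In (b) and (c), all sublevel sets of the slices are closed and convex. This proves (Q1).

Take $x,z,x_j,t_j$ as in (Q2), and put $y_j=x_j+t_j(z-x_j)$.

In (a), $G(x_j,y_j)/t_j\le G(x_j,z)\le G(x,z)/2<0$ for large $j$, while $D(x_j,y_j)$ is bounded.

In (b), $F(x_j,z)<0$ for large $j$. Hence $F(x_j,y_j)/t_j\le-\frac\gamma2(1-t_j)\|z-x_j\|^2$, and $\liminf\|z-x_j\|\ge\|z-x\|>0$.

In (c), the mean value theorem gives $F(x_j,y_j)/t_j\to\langle\nabla_2F(x,x),z-x\rangle$, which is negative by pseudoconvexity. □

**Lemma 2.4.** *Assume (Q1) and let $M\ge0$.*

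*(i) If (Q2) holds, $x_j\rightharpoonup x$ in $K$, $0<r_j\to0$ and $\Gamma(x_j,r_j)\le Mr_j^2$, then $x\in\mathrm{Sol}$.*

*(ii) If $F(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$, $r>0$ and $\Gamma(x,r)\le Mr^2$, then*

$$\|y-x\|\le\max\{2,4M/\gamma\}\,r\quad\text{for all }y\in C(x).$$

*Proof.* (i) Suppose $F(x,z)<0$. Choose $R>\sup_j\|z-x_j\|$ and put $t_j=r_j/R$. For large $j$,

$$t_j^{-1}F(x_j,x_j+t_j(z-x_j))\ge-MRr_j\to0,$$

which contradicts (Q2).

(ii) We may assume $\|y-x\|\ge2r$. With $t=r/\|y-x\|\le1/2$,

$$-Mr^2\le F(x,x+t(y-x))\le-\tfrac\gamma4r\|y-x\|.\qquad□$$

## 3 Main results

In this section $\{\alpha_k\}$ is any sequence in $[0,\alpha]$, where $\alpha<1/3$. The first method differs from (1.1)–(1.2) only in its correction step.

**Algorithm 1** (Inertial Popov method with a sublevel projection)

**STEP 0:** Choose $u_{-1},u_0\in H$, $v_{-1}\in K$, $\varkappa_0>0$, $\mu>0$ and summable $\xi_k\ge0$. Set $k=0$.

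**STEP 1:** Put $w_k=u_k+\alpha_k(u_k-u_{k-1})$ and choose any

$$v_k\in\arg\min_{y\in K}\Big\{\varkappa_kF(v_{k-1},y)+\tfrac12\|y-w_k\|^2\Big\}.$$

**STEP 2:** Put $u_{k+1}=P_{C(v_k)}w_k$.

**STEP 3:** Compute $\varkappa_{k+1}$ from (1.2), increase $k$ by one and return to STEP 1.

**Lemma 3.1.** *Assume (F1), (F3) and (Q1).*

*(i) STEP 1 has a solution if $K$ is bounded, or if $2c_2\varkappa_k<1$, or if the slice is convex, bounded below or strongly quasiconvex.*

*(ii) Along any sequence generated by Algorithm 1, $\{\varkappa_k\}$ converges and*

$$\varkappa_k\ge\underline\varkappa:=\min\{\varkappa_0,\ \mu/\max\{4c_1,2c_2\}\}>0.$$

*Proof.* (i) By weak lower semicontinuity, it suffices that the objective be coercive on $K$. This is clear if $K$ is bounded or the slice is convex or bounded below. For a strongly quasiconvex slice, Lemma 2.4(ii) with $r=1$ shows that $C(x)$ is bounded, so the slice is bounded below. Finally, for $p\in\mathrm{Sol}$, (F3) gives

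$$F(x,y)\ge-F(p,x)-c_1\|p-x\|^2-c_2\|y-x\|^2,$$

which yields coercivity when $2c_2\varkappa_k<1$.

(ii) By (F3), the quotient in (1.2) is at least $\mu/\max\{4c_1,2c_2\}$. This gives the lower bound. Moreover, $\varkappa_k+\sum_{j\ge k}\xi_j$ is nonincreasing, so $\varkappa_k$ converges. □

Put $\sigma=1$ if all slices are convex, and $\sigma=0$ otherwise.

**Lemma 3.2.** *Under (Q1), the iterates of Algorithm 1 satisfy*

$$\varkappa_k\Delta_k\ge\frac{1+\sigma}2\|u_{k+1}-v_k\|^2.$$

*Proof.* Compare $v_k$ with $u_{k+1}$ in STEP 1. If $\sigma=1$, the objective is strongly convex with modulus one. In either case,

$$\begin{aligned}&\varkappa_k\big[F(v_{k-1},u_{k+1})-F(v_{k-1},v_k)\big]\\&\qquad\ge\tfrac12\|v_k-w_k\|^2-\tfrac12\|u_{k+1}-w_k\|^2+\tfrac\sigma2\|u_{k+1}-v_k\|^2.\end{aligned}$$

Since $v_k\in C(v_k)$, inequality (2.1) gives

$$\|v_k-w_k\|^2-\|u_{k+1}-w_k\|^2\ge\|u_{k+1}-v_k\|^2.$$

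It remains to add $-\varkappa_kF(v_k,u_{k+1})\ge0$. □

**Theorem 3.3.** *Assume (F1)–(F3) and (Q1). Let $0\le\alpha_k\le\alpha<1/3$ and $0<\mu<1/3$. If the slices are convex, $0<\mu<2/3$ is enough. Let $\{u_k\}$ and $\{v_k\}$ be generated by Algorithm 1, with STEP 1 solvable at each iteration.*

*(i) There are $M>0$ and numbers $s_k\ge0$ with $\sum s_k^2<\infty$ such that $\Gamma(v_k,r)\le Mr^2$ for all $r\ge s_k$.*

*(ii) If (Q2) holds, then $\{u_k\}$ and $\{v_k\}$ converge weakly to the same point of $\mathrm{Sol}$.*

*Proof.* Fix $p\in\mathrm{Sol}$. It lies in every $C(v_k)$, so Lemma 2.2 applies. Put

$$b_k=\|u_{k+1}-v_k\|,\qquad d_k=\|v_k-v_{k-1}\|.$$

Choose $\nu$ with $\mu<\nu<(1+\sigma)/3$. By Lemma 3.1(ii), there is $k_0$ such that $\mu\varkappa_k/\varkappa_{k+1}\le\nu$ for $k\ge k_0$. For these $k$, Lemma 3.2 and (1.2) give

$$2(1+\sigma)b_k^2\le4\varkappa_k\Delta_k\le\nu(d_k^2+2b_k^2).$$

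Hence $b_k\le qd_k$, where

$$q=\Big(\frac{\nu}{2(1+\sigma-\nu)}\Big)^{1/2}<\frac12.$$

Since $d_k\le b_k+\delta_{k+1}+b_{k-1}$, it follows that

$$b_k\le\tau b_{k-1}+\delta_{k+1}\quad(k\ge k_0),\qquad\tau=\frac q{1-q}<1.$$

Put $e_k=b_{k-1}+\delta_k$. Lemma 2.1 and (2.2) provide a constant $C_0$, independent of $k$, such that

$$\sum_{j\ge k}e_j^2\le C_0\big(e_k^2+\|u_k-p\|^2\big)\quad(k\ge k_0).\tag{3.1}$$

Thus $s_k=e_k+e_{k+1}$ is square summable. By the triangle inequality, each of $d_k$, $\|v_k-w_k\|$ and $\|v_k-u_k\|$ is at most $s_k$.

For $y\in K$, condition (F3) and STEP 1 now give

$$\begin{aligned}F(v_k,y)&\ge F(v_{k-1},y)-F(v_{k-1},v_k)-c_1d_k^2-c_2\|y-v_k\|^2\\&\ge\frac{\|v_k-w_k\|^2-\|y-w_k\|^2}{2\varkappa_k}-c_1s_k^2-c_2\|y-v_k\|^2\\&\ge-\frac{s_k}{\underline\varkappa}\|y-v_k\|-\Big(\frac1{2\underline\varkappa}+c_2\Big)\|y-v_k\|^2-c_1s_k^2.\end{aligned}\tag{3.2}$$

This proves (i) with $M=3/(2\underline\varkappa)+c_1+c_2$.

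Since $u_k-v_k\to0$, the two sequences have the same weak cluster points. These belong to $\mathrm{Sol}$ by Lemma 2.4(i), applied with the radii $s_k+1/(k+1)$. Lemma 2.2 and Opial's lemma prove (ii). □

The objective in STEP 1 of Algorithm 1 need not be quasiconvex, even when the slice is. The second method avoids this difficulty. For quasiconvex slices, its first subproblem is a quasiconvex program, which can be solved to any positive tolerance by bisection on convex feasibility problems [6, Section 4.2.5].

**Algorithm 2** (Inertial Popov method with a nonmonotone radius)

**STEP 0:** Choose $u_{-1}=u_0=v_{-1}\in K$, $r_0>0$ and $\eta\ge0$. Set $k=0$.

**STEP 1:** Put $w_k=u_k+\alpha_k(u_k-u_{k-1})$ and $K_k=\{y\in K:\|y-w_k\|\le r_k\}$. Choose $v_k\in K_k$ with

$$F(v_{k-1},v_k)\le\min_{y\in K_k}F(v_{k-1},y)+\eta r_k^2.$$

**STEP 2:** Put $u_{k+1}=P_{C(v_k)}w_k$.

**STEP 3:** Put $r_{k+1}=2r_k$ if $\|u_{k+1}-w_k\|\ge r_k/2$, and $r_{k+1}=r_k/2$ otherwise. Increase $k$ by one and return to STEP 1.

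For this method, put

$$I=\{k\ge1:r_k=r_{k-1}/2\},\qquad M=113c_1+5c_2+4\eta.$$

**Lemma 3.4.** *Under (F3) and (Q1), Algorithm 2 is well defined, and*

$$\delta_k\le3r_k,\qquad\|u_k-v_{k-1}\|\le2r_k,\qquad\delta_{k+1}\le2r_k.\tag{3.3}$$

*Moreover, $\Gamma(u_k,r_k)\le Mr_k^2$ for every $k\in I$.*

*Proof.* The first two bounds hold at $k=0$. Suppose they hold at $k$. Then $\|w_k-u_k\|\le r_k$, so $u_k\in K_k$ and STEP 1 has a solution.

Put $a_k=\|u_{k+1}-w_k\|$. By (2.1),

$$a_k^2+\|u_{k+1}-v_k\|^2\le\|w_k-v_k\|^2\le r_k^2.$$

Therefore $\|u_{k+1}-v_k\|\le r_k\le2r_{k+1}$ and $\delta_{k+1}\le r_k+a_k\le2r_k$. If the radius doubles, then $\delta_{k+1}\le r_{k+1}$. If it is halved, then $\delta_{k+1}\le3r_k/2=3r_{k+1}$. This proves (3.3).

Now let $k+1\in I$, and write $x=u_{k+1}$ and $r=r_{k+1}=r_k/2$. Take $y\in K$ with $\|y-x\|\le r$. Since $a_k<r$, we have $y\in K_k$. STEP 1 and two applications of (F3) give

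$$\begin{aligned}F(v_{k-1},v_k)&\le F(v_{k-1},y)+4\eta r^2,\\ F(v_{k-1},y)&\le F(v_{k-1},x)+F(x,y)+c_1\|v_{k-1}-x\|^2+c_2r^2,\\ F(v_{k-1},x)&\le F(v_{k-1},v_k)+F(v_k,x)+c_1\|v_{k-1}-v_k\|^2+4c_2r^2.\end{aligned}$$

Here $F(v_k,x)\le0$. Also $\|v_{k-1}-w_k\|\le3r_k=6r$, so $\|v_{k-1}-x\|\le7r$ and $\|v_{k-1}-v_k\|\le8r$. Adding the three inequalities yields $F(x,y)\ge-Mr^2$. □

**Theorem 3.5.** *Assume (F1)–(F3) and (Q1), and let $0\le\alpha_k\le\alpha<1/3$. Fix $p\in\mathrm{Sol}$ and put $S=64c^{-1}(\|u_0-p\|+4r_0)^2$. Algorithm 2 has the following properties.*

*(i) $\sum r_k^2\le S$, the set $I$ is infinite, and $m:=\min I\le1+\log_2(\sqrt S/r_0)$.*

*(ii) For $N\ge1$, let $k$ minimize $r_k$ over $m\le k<m+N$. Then*

$$r_k\le\sqrt{S/N},\qquad\Gamma(u_k,r_k)/r_k\le Mr_k\le M\sqrt{S/N}.$$

*(iii) If (Q2) holds, then $\{u_k\}$ and $\{v_k\}$ converge weakly to the same point of $\mathrm{Sol}$.*

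*Proof.* In both cases of STEP 3,

$$r_{j+1}\le\tfrac12r_j+3\|u_{j+1}-w_j\|\le\tfrac12r_j+3\delta_{j+1}+\delta_j.$$

Lemma 2.1 and (3.3) give

$$\Big(\sum_{j\ge k}r_j^2\Big)^{1/2}\le8r_k+8\Big(\sum_{j>k}\delta_j^2\Big)^{1/2}.$$

Using (2.2), $\delta_k\le3r_k$ and $c\le1$, we obtain

$$\sum_{j\ge k}r_j^2\le64c^{-1}\big(\|u_k-p\|+4r_k\big)^2.\tag{3.4}$$

In particular $r_k\to0$, so $I$ is infinite. Also $2^{m-1}r_0=r_{m-1}\le\sqrt S$. This proves (i).

The index $k$ in (ii) satisfies $Nr_k^2\le S$. It belongs to $I$, since otherwise $k>m$ and $r_{k-1}<r_k$. Thus (ii) follows from Lemma 3.4.

For (iii), let $k'$ be the least element of $I$ greater than $k$. The radii $r_k,\dots,r_{k'-1}$ double successively, so

$$\|u_{k'}-u_k\|\le2\sum_{j=k}^{k'-1}r_j\le4r_{k'-1}\to0.$$

Every weak cluster point of $\{u_k\}$ is therefore a weak cluster point of $\{u_k\}_{k\in I}$. It lies in $\mathrm{Sol}$ by Lemmas 3.4 and 2.4(i). Lemma 2.2 and Opial's lemma give weak convergence of $\{u_k\}$, and (3.3) transfers it to $\{v_k\}$. □

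The next theorem needs neither (F4) nor (Q2).

**Theorem 3.6.** *Assume (F1)–(F3). Let the slices be lower semicontinuous and strongly quasiconvex with a common modulus $\gamma>0$, and let $0\le\alpha_k\le\alpha<1/3$. Then the solution $p$ is unique, and $u_k\to p$ R-linearly in norm for Algorithm 1 with $0<\mu<1/3$ and for Algorithm 2. For Algorithm 2, with $B=\max\{2,4M/\gamma\}$,*

$$\|u_k-p\|^2\le B^2S\Big(1-\frac{c}{64(B+4)^2}\Big)^{k-m}\quad(k\ge m).$$

*Proof.* Condition (Q1) holds, and both algorithms are well defined by Lemmas 3.1 and 3.4. Fix any $p\in\mathrm{Sol}$. Uniqueness will follow from convergence to $p$.

For Algorithm 1, Theorem 3.3(i) and Lemma 2.4(ii) give $\|v_k-p\|\le B_1s_k$ for some constant $B_1$. Hence

$$\|u_k-p\|\le e_k+B_1(e_{k-1}+e_k).$$

Put $T_k=\sum_{j\ge k}e_j^2$. By (3.1), there is $C_1$ such that, for $k>k_0$,

$$T_{k+1}\le T_k\le C_1(e_{k-1}^2+e_k^2)=C_1(T_{k-1}-T_{k+1}).$$

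Thus $T_{k+1}\le\frac{C_1}{1+C_1}T_{k-1}$, and both $e_k$ and $\|u_k-p\|$ tend to zero R-linearly.

For Algorithm 2, we claim that $\|u_k-p\|\le Br_k$ for $k\ge m$. If $k\in I$, this follows from Lemmas 3.4 and 2.4(ii). If it holds at $k$ and $k+1\notin I$, then

$$\|u_{k+1}-p\|\le(B+2)r_k\le Br_{k+1}.$$

This proves the claim. Now (3.4) shows that $T_k=\sum_{j\ge k}r_j^2$ satisfies

$$T_k\le64c^{-1}(B+4)^2(T_k-T_{k+1}).$$

Iterate this inequality, and use $T_m\le S$ and $\|u_k-p\|^2\le B^2T_k$. □

We close the section with three consequences. The first returns to the setting of [19].

**Corollary 3.7.** *Under (F1)–(F5), Algorithm 1 converges weakly to a solution whenever $0\le\alpha_k\le\alpha<1/3$ and $0<\mu<2/3$. This covers all $\varrho\in(0,1)$ and $\theta\in(0,2-\sqrt2)$.*

*Suppose also that the slices are convex and continuous on $H$, and that (F3) holds for $x,y\in K$ and $z\in H$. Then $C(v_k)$ may be replaced by $\{y\in H_k:F(v_k,y)\le0\}$, where*

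$$H_k=\{y\in H:\langle w_k-\varkappa_k\omega_k-v_k,\,y-v_k\rangle\le0\},$$

*and $\omega_k\in\partial_2F(v_{k-1},v_k)$ is chosen so that $w_k-\varkappa_k\omega_k-v_k$ lies in the normal cone to $K$ at $v_k$.*

*Proof.* The first assertion follows from Lemmas 2.3(a) and 3.1, Theorem 3.3, and $2-\sqrt2<2/3$.

For the second, $\omega_k$ exists by the optimality condition of STEP 1. The same condition shows that $K\subset H_k$ and that $v_k$ minimizes the objective of STEP 1 over $H_k$. The new set is closed and convex and contains $v_k$ and $\mathrm{Sol}$. The proofs of Lemmas 3.1(ii) and 3.2 and of Theorem 3.3 therefore apply unchanged. □

For a variational inequality, $F(x,y)=\langle Ax,y-x\rangle$, this variant needs one value of $A$, one projection onto $K$, and one explicit projection onto the intersection of two half-spaces per iteration.

In finite dimensions the exact condition for convergence can be identified. Call $x\in K$ *proximally stationary* if, for some $\beta\ge0$, we have $F(x,y)\ge-\beta\|y-x\|^2$ for all $y\in K$.

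**Corollary 3.8.** *Let $\dim H<\infty$, assume (F1)–(F4) and (Q1), and let $\alpha<1/3$ and $0<\mu<1/3$. Every sequence generated by Algorithm 1, for all choices of the remaining data in STEP 0, converges to a solution if and only if every proximally stationary point is a solution.*

*Proof.* By (3.2) and (F4), every cluster point is proximally stationary. Lemma 2.2 and Opial's lemma then give sufficiency. Conversely, let $x$ be proximally stationary. The choice $u_{-1}=u_0=v_{-1}=x$, $\xi_k=0$ and $2\beta\varkappa_0<1$ produces the constant sequence $x$. □

This condition is a real restriction. For $F(x,y)=y^3-x^3$ on $[-1,1]$, the point $0$ is proximally stationary but is not a solution.

**Corollary 3.9.** *Let $K$ have diameter at most $R>0$. Let $F=G/D$ be as in Lemma 2.3(a), with $0<D_-\le D\le D_+$, and assume (F1)–(F3). Then Algorithm 2 converges weakly to a solution, and the index $k$ in Theorem 3.5(ii) satisfies*

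$$\sup_{z\in K}\big(-F(u_k,z)\big)\le\frac{D_+}{D_-}M\max\{R,r_k\}\,r_k=O(N^{-1/2}).$$

*Proof.* Convergence follows from Lemma 2.3(a) and Theorem 3.5. Suppose $F(u_k,z)<0$, and put $t=\min\{1,r_k/R\}$. Convexity of $G(u_k,\cdot)$ gives

$$-Mr_k^2\le F(u_k,u_k+t(z-u_k))\le\frac{t\,G(u_k,z)}{D_+}\le t\,\frac{D_-}{D_+}F(u_k,z).\qquad□$$

## 4 Illustrations

The examples below are verified by exact calculation. We write $t_+=\max\{t,0\}$.

**Example 4.1** (A linear-fractional problem). Let $K\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. Let $T(x)=(Px+q)/D(x)$, where $D$ is affine and positive on $K$. For a monotone Lipschitz map $A$, put

$$F(x,y)=\langle A(Tx),Ty-Tx\rangle.$$

Then $F(x,y)+F(y,x)\le0$, so (F2) holds. Condition (F3) follows from

$$F(x,z)-F(x,y)-F(y,z)=\langle A(Tx)-A(Ty),Tz-Ty\rangle.$$

The bifunction $D(y)F(x,y)$ is continuous and affine in $y$, so Ky Fan's inequality [7] gives (F1). Theorems 3.3 and 3.5 and Corollary 3.9 apply. The slices are in general not convex. They are never strongly quasiconvex, since each is constant on some nontrivial segment.

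The next two examples have $K=[-1,1]$ and

$$F(x,y)=\int_x^ya(x,t)\,dt.\tag{4.1}$$

Here $a$ is bounded, measurable in $t$ and Lipschitz in $x$ uniformly in $t$. Moreover, $(x-p)a(x,t)\ge\lambda(x-p)^2$ for some $p\in(-1,1)$ and $\lambda>0$.

The slices are strictly increasing for $x>p$, strictly decreasing for $x<p$, and zero for $x=p$. Hence $\mathrm{Sol}=\{p\}$, and (F2) and (Q1) hold. Continuity gives (F4), and (F3) follows from

$$F(x,z)-F(x,y)-F(y,z)=\int_y^z[a(x,t)-a(y,t)]\,dt.$$

Finally, the upper limit in (Q2) is at most $-\lambda|x-p||x-z|<0$.

**Example 4.2** (The original correction step can cycle). Given $\mu>0$, put $\varepsilon=\min\{\mu,1\}/10$ and $b_*=4(1-\varepsilon)^2$. Let $b$ be the piecewise linear function on $[0,1]$ with nodes

$$b(0)=0,\qquad b(1-2\varepsilon)=b_*+\varepsilon,\qquad b(1)=b_*-\varepsilon.$$

For $x\ge0$, define

$$a(x,t)=\varepsilon\min\{2x,1\}+b(x)\mathbf 1_{\{t<-1/2\}},\qquad a(-x,-t)=-a(x,t).$$

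This has the form (4.1) with $p=0$. Consider (1.1)–(1.2) with $H_k=K$, $\alpha_k=\xi_k=0$ and $\varkappa_0=1$.

For $x\in\{1-2\varepsilon,1\}$, the function $F(x,y)+\frac12(y-w)^2$ equals, up to a constant,

$$\tfrac12(y-w+\varepsilon)^2-b(x)\big(-\tfrac12-y\big)_+.$$

If $w=-1$, its unique minimizer is $-1$. If $w\in\{1-\varepsilon,1\}$, it is increasing on $[-1,-1/2]$ because $b(x)>2$. The only candidates are then $w-\varepsilon$, with value $0$, and $-1$, with value $\frac12[(1+w-\varepsilon)^2-b(x)]$.

Start from $u_0=1$ and $v_{-1}=-1+2\varepsilon$. While the stepsize equals one, all minimizers are unique, and $(u_k,v_k)$ runs through

$$(1,1)\to(1-\varepsilon,1-2\varepsilon)\to(-1,-1)\to(-1+\varepsilon,-1+2\varepsilon)\to(1,1).$$

Along this orbit $\Delta_k$ equals $\varepsilon$ or $\varepsilon(b_*+3\varepsilon)$, so $\Delta_k\le5\varepsilon$. Also $\|v_k-v_{k-1}\|^2+2\|u_{k+1}-v_k\|^2\ge3$. The quotient in (1.2) is therefore at least $3\mu/(20\varepsilon)>1$. The stepsize never changes, and the iteration cycles.

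**Example 4.3** (The bound on $\mu$ cannot be increased). Let $\mu>1/3$ and $\varepsilon=(3\mu-1)/4$. In (4.1), take

$$a(x,t)=(2x-1)_+\big(\varepsilon+(-t)_+\big)-\tfrac13(1-2x)_+(\varepsilon+t_+),$$

so that $p=1/2$. Then

$$F(1,y)=F(-1,-y)=\varepsilon(y-1)-\tfrac12(-y)_+^2.$$

Hence $C(\pm1)=K$, and $F(1,y)+y^2/2$ is strictly increasing.

Run Algorithm 1 with $u_{-1}=u_0=0$, $v_{-1}=-1$, $\varkappa_0=1$, $\xi_k=0$ and any inertia. While the stepsize equals one, we have $u_k=0$, $v_k=(-1)^k$ and $\Delta_k=\frac12+2\varepsilon$. The quotient in (1.2) is $3\mu/(1+4\varepsilon)=1$. Thus $u_k$ stays at $0$, which is not a solution.

**Example 4.4** (The bound on the inertia cannot be increased). Identify $K=H=\mathbb R^2$ with $\mathbb C$, and let $F(x,y)=\langle-ix,y-x\rangle$. Conditions (F1)–(F5) hold, and $\mathrm{Sol}=\{0\}$. Fix any $\mu>0$. For small $\phi>0$, put

$$\zeta=e^{i\phi},\quad\alpha=\frac1{1+2\cos\phi},\quad\beta=2\alpha\sin\phi,\quad s=1+\beta\tan\phi,\quad\varkappa=\frac\beta{s\cos\phi}.$$

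As $\phi\downarrow0$, we have $\alpha\downarrow1/3$ and $\varkappa\to0$. Since $\Delta_k\le\|v_k-v_{k-1}\|\|u_{k+1}-v_k\|$, the quotient in (1.2) is at least $\mu/\sqrt2$. For small $\phi$, the choice $\varkappa_0=\varkappa$ and $\xi_k=0$ therefore keeps the stepsize constant.

With $\alpha_k=\alpha$, the sequences

$$u_k=\zeta^k,\qquad w_k=(1-i\beta)\zeta^{k+1},\qquad v_k=s\zeta^{k+1}$$

form an orbit of Algorithm 1. Indeed, $(1+\alpha)\bar\zeta-\alpha\bar\zeta^2=1-i\beta$ and $v_k=w_k+i\varkappa v_{k-1}$. Moreover, $C(v_k)=\zeta^{k+1}\{y:\operatorname{Im}y\ge0\}$, so $w_k$ projects onto $\zeta^{k+1}$. This orbit does not converge.

## 5 Conclusion

Replacing the correction step of the inertial Popov method by a sublevel projection extends the weak convergence theorem of [19] from (F4)–(F5) to (Q1)–(Q2). It also makes the bounds on inertia and on the stepsize parameter independent of each other. The cost is one additional convex constraint in that step. Algorithm 2 removes the nonconvex proximal subproblem as well, and both methods converge linearly for lower semicontinuous, strongly quasiconvex slices with any common modulus.

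The boundary cases $\alpha=1/3$ and $\mu=1/3$ for Algorithm 1 are not decided here. We do not claim that the bound $2/3$ for convex slices, or the constants for Algorithm 2, are optimal.
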